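# Which Green's Kernels between Separated Surfaces Can Heat Conduction Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A medium that is heated on one surface and observed on another acts through a restricted Green's kernel. Recent surrogates learn this kernel from the medium, which raises the question of which kernels can occur. We answer it, up to uniform approximation on a finite time interval, for two Lipschitz graphs separated by a horizontal slab in an insulated cube of dimension $d\ge3$. Every continuous nonnegative kernel that vanishes at time zero is a limit of heat kernels of time-independent two-phase media. The cost is sharp. With conductivities between $\Lambda^{-1}$ and $\Lambda$, the worst-case error for $1$-Lipschitz targets has order $(\log\Lambda)^{-1/2}$.

The lower bound follows from the inequality
$$|\langle v,e^{-\tau e^{i\vartheta}L}u\rangle|\le\langle v,e^{-\tau L}u\rangle^{\cos\vartheta},\qquad |\vartheta|<\pi/2,$$
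which we prove for nonnegative unit vectors and for generators of symmetric diffusions and finite symmetric Markov chains. It also implies Sağlam's conjecture on near log-convexity in continuous time. Finally, on a window of positive lags and for $\Lambda^{-1}\le\varepsilon\le\varepsilon_0$, the optimal number of medium-independent decay rates has order $\sqrt{\log\Lambda\,\log(1/\varepsilon)}$. Here $\varepsilon$ is the error relative to one plus the peak of the kernel.

## 1 Introduction

Heat is often supplied in one place and measured in another. A laser may scan the top of a metal part while the temperature is recorded on a plane below it. The material in between can be a fine mixture of solid and powder, whose conductivities differ by orders of magnitude. Its whole effect on the measurement is contained in one function of a source point, an observation point and a time lag.

The Green's Observation Operator (GObO) of Tauberschmidt et al. (2026) learns this function. It writes the kernel as a sum of decaying exponentials and predicts their spatial coefficients from the medium. Its approximation theorem uses the eigenvalues of one fixed medium as rates. In the reported heat experiments, however, a single short list of rates serves all media, and learning the rates brings little benefit.

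Behind this design lies a basic question. What is the set of kernels that such a model must represent? One might expect conduction to impose strong structure, such as blurring in space or a single broad peak in time. We show that between separated surfaces it imposes essentially none. The structure comes from bounds on the conductivity, and in the time variable it weakens very slowly as those bounds grow.

The main contributions are as follows. The first and third concern two graphs separated by a slab in a cube of dimension $d\ge3$.

- We **characterize the closure of the set of restricted heat kernels** on a finite time interval. It consists of all continuous nonnegative kernels that vanish at time zero. For Lipschitz targets, accuracy $\varepsilon$ requires a conductivity bound $\Lambda=\exp(\Theta(\varepsilon^{-2}))$ in the worst case, and two-phase media attain this (Theorem 2).
- We prove a **complex-time inequality** for symmetric diffusions and finite symmetric Markov chains that involves no constant depending on the medium (Theorem 1). It implies the continuous-time conjecture of Sağlam (2018) (Corollary 1).
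- We determine the **optimal number of fixed rates** on a window of positive lags. For normalized accuracy $\varepsilon\in[\Lambda^{-1},\varepsilon_0]$ it has order $\sqrt{\log\Lambda\,\log(1/\varepsilon)}$. Equally spaced real rates attain this order, and no other temporal dictionary improves it (Theorem 3).

## 2 Learning restricted kernels needs a description of their range

This section fixes the setting and explains why estimates for one medium do not settle the question.

### 2.1 Each medium defines one kernel between the surfaces

Let $\Omega=(0,1)^d$ with $d\ge3$, and fix $T>0$. A *medium* is a bounded, measurable, symmetric and uniformly elliptic matrix field $\kappa$. We consider
$$\partial_tu=\nabla\cdot(\kappa\nabla u)$$
with homogeneous Neumann conditions, and denote its Green's kernel by $G_\kappa(x,y,\tau)$. The class $\mathcal A_\Lambda$ consists of the media with $\Lambda^{-1}I\le\kappa\le\Lambda I$. A medium is *two-phase* if it is scalar and takes two values.

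The source surface $\Sigma_S$ and the observation surface $\Sigma_O$ are the graphs of Lipschitz functions
$$h_S,h_O:[0,1]^{d-1}\to[0,1],\qquad \max h_O<\min h_S. \tag{1}$$
One example is the top face together with a horizontal interior plane. The restricted kernel is
$$K_\kappa=G_\kappa|_{\mathcal D},\qquad \mathcal D=\Sigma_O\times\Sigma_S\times[0,T],$$
with value zero at $\tau=0$. We integrate it against surface measure, so it differs from the GObO kernel only by the Jacobian of a chart.

### 2.2 Estimates for one medium do not describe the family

Spectral truncation approximates each $K_\kappa$, but with rates and constants that depend on $\kappa$. A surrogate uses one representation for many media. We therefore need a construction that shows which kernels occur, and an inequality that holds throughout $\mathcal A_\Lambda$ and shows which do not.

## 3 A primer on heat kernels and thermal networks

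Let $L$ be the nonnegative self-adjoint operator with form $\mathcal E(u,v)=\int_\Omega\kappa\nabla u\cdot\overline{\nabla v}$, and write $\mathcal E(u)=\mathcal E(u,u)$. The kernel $G_\kappa$ of $e^{-\tau L}$ is symmetric, nonnegative and continuous on $\overline\Omega\times\overline\Omega\times(0,\infty)$. It has unit integral in each spatial variable. If $\kappa_-I\le\kappa\le\kappa_+I$, the Nash–Davies bound states that
$$G_\kappa(x,y,\tau)\le C_d\big(1+(\kappa_-\tau)^{-d/2}\big)\exp\Big(-\frac{|x-y|^2}{8\kappa_+\tau}\Big), \tag{2}$$
where $C_d$ depends only on $d$ (Davies, 1989, Chapters 2–3; Coulhon and Sikora, 2008). In particular, $K_\kappa$ is continuous on $\mathcal D$.

A *thermal network* has finitely many nodes, with masses $m_a>0$ and symmetric conductances $c_{ab}\ge0$. Its generator and energy are
$$(\mathsf Lz)_a=\frac1{m_a}\sum_bc_{ab}(z_a-z_b),\qquad \mathsf E(z)=\sum_{\{a,b\}}c_{ab}(z_a-z_b)^2.$$
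The semigroup $e^{-\tau\mathsf L}$ preserves positivity and contracts the maximum norm. Its kernel $g(\cdot,b,\tau)=e^{-\tau\mathsf L}(\mathbf 1_b/m_b)$ is symmetric and satisfies
$$0\le g(a,b,\tau)\le 1/\max(m_a,m_b). \tag{3}$$

## 4 The range of the medium-to-kernel map

We first give the construction and then the inequality. The two match, which yields the sharp results of Sections 4.3 and 4.4.

### 4.1 Two-phase media synthesize Bernstein polynomials

Put $s=1-e^{-\tau}$. Suppose that $k$ independent coins start on tails and each flips at rate $1/2$. They all show heads at time $\tau$ with probability $(s/2)^k$. The number of heads is the Ehrenfest chain, which is reversible and is therefore a thermal network. Uniform leakage at rate $N-k$ makes its end-to-end kernel a multiple of $s^k(1-s)^{N-k}$, a Bernstein basis polynomial.

We place such chains between every source patch and every observation patch. In three dimensions they can pass one another. Small heat capacities amplify the weak signals that they carry.

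**Proposition 1** (Synthesis, *informal*). *In the geometry (1), divide both surfaces into patches of width $2^{-N}$. For each pair of patches, prescribe a combination of the functions $s^k(1-s)^{N-k}$, $1\le k\le N$, with coefficients in $[0,4^N]$. For large $N$, one two-phase medium with $\Lambda=e^{O(N)}$ realizes all these profiles on $[0,T]$ within $e^{-N}$, up to averaging over neighboring patches.*

Appendix A.1 contains the full statement and its proof.

### 4.2 Real time controls complex time

At lags bounded away from zero, the spectral theorem bounds the analytic continuation of $G_\kappa$ by a power of $\Lambda$. This alone would permit pulses of width $1/\log\Lambda$, whereas Proposition 1 produces width $1/\sqrt{\log\Lambda}$. Positivity closes the gap.

**Theorem 1** (Complex-time inequality, *informal*). *Let $L$ generate a symmetric diffusion or a finite symmetric Markov chain, possibly with killing in the latter case. Let $u,v\ge0$ be unit vectors, and put $f(z)=\langle v,e^{-zL}u\rangle$. Then*
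$$|f(\tau e^{i\vartheta})|\le f(\tau)^{\cos\vartheta}\qquad(\tau>0,\ |\vartheta|<\pi/2).$$

A single state with killing gives equality. Differentiating at $\vartheta=0$ gives a constraint in real time.

**Corollary 1** (Near log-convexity, *informal*). *In the same setting, if $f\not\equiv0$, then $\tau\log f(\tau)$ is a convex function of $\tau^2$, and*
$$\tau^2(\log f)''(\tau)\ge2\log f(\tau).$$

For symmetric Markov chains, the last inequality is the continuous-time conjecture in the closing discussion of Sağlam (2018). Both results are stated in full and proved in Appendix A.2.

### 4.3 Every nonnegative kernel can be approximated, at a sharp cost

**Theorem 2** (Range of the restricted kernel, *informal*). *In the geometry (1), the uniform limits of restricted heat kernels on $\mathcal D$ are exactly the continuous nonnegative functions that vanish at $\tau=0$. Over $1$-Lipschitz targets, the worst-case error for media in $\mathcal A_\Lambda$ has order $(\log\Lambda)^{-1/2}$. Both statements remain true with only two-phase media.*

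Appendix A.3 gives the full statement and proof. A motionless mixture of two materials can thus approximately delay a thermal image, mirror it, or repeat it as a train of echoes. It can also imitate an advection–diffusion kernel between the same surfaces. A uniform kernel error $\varepsilon$ changes the response to any source $q$ by at most $\varepsilon\|q\|_{L^1(\Sigma_S\times[0,T])}$.

### 4.4 A short list of fixed rates serves all media

By Theorem 2, no finite dictionary works for all $\Lambda$. Theorem 1 shows that the temporal dictionary nevertheless grows very slowly.

**Theorem 3** (Optimal number of fixed rates, *informal*). *Fix the geometry (1) and a compact window of lags inside $(0,T)$. Measure errors relative to one plus the peak of the kernel on a larger window. For $\Lambda^{-1}\le\varepsilon\le\varepsilon_0$, the smallest temporal dictionary that achieves error $\varepsilon$ throughout $\mathcal A_\Lambda$ has size*
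$$R\asymp\sqrt{\log\Lambda\,\log(1/\varepsilon)}.$$
*The functions $1,e^{-\tau},e^{-2\tau},\dots$ attain this order.*

Appendix A.4 gives the full statement and proof. The theorem supports the use of fixed rates for heat conduction. It counts distinct rates, and does not bound the rank or the size of their spatial coefficients.

## 5 Related Work

**Learning Green's functions.** Boullé et al. (2022) prove low-rank approximations of parabolic Green's functions at fixed ellipticity. Tauberschmidt et al. (2026) introduce the restricted setting and prove a truncation bound for a fixed medium. Our results describe the family of kernels as the ellipticity bounds vary.

**Realization and inverse problems.** Krein's theory characterizes the response of a string that is driven and observed at the same end (Kac and Krein, 1974). The closest precedent for our construction is Camar-Eddine and Seppecher (2002). They identify the Mosco closure of three-dimensional isotropic diffusion energies with the Dirichlet forms that vanish on constants. Approximation of networks by continuous media also appears in Colin de Verdière (1987), and the density of phase-type distributions is a nonreversible analogue in the time variable (Asmussen, 2003). We identify the resulting space–time kernels on surfaces, obtain uniform convergence, and find its optimal rate. Whether disjoint data determine the medium is a separate question, studied by Lassas and Oksanen (2014) and Ylinen (2026).

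**Complex time and log-convexity.** Liskevich and Perelmuter (1995) give sectors of $L^p$ contractivity, and Coulhon and Sikora (2008) extend Gaussian bounds to complex time. Theorem 1 compares with the actual value of the kernel at one real time, however small it is. Its proof combines weighted energy estimates in the style of Davies (1989) with monotonicity along complex rays, as used by Carbonaro and Dragičević (2017). The weight and the variable $\tau^2$ are suggested by the fluid formulation of Schrödinger bridges (Chen et al., 2016; Conforti and Tamanini, 2021). Sağlam (2018) proves near log-convexity in discrete time.

## 6 Conclusion

Between two graphs separated by a slab in dimension at least three, heat conduction approximates every continuous nonnegative kernel that starts from zero. Conductivity bounds limit its temporal resolution to order $(\log\Lambda)^{-1/2}$, and the same mechanism fixes the number of rates that a surrogate needs.

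We have characterized the closure of the range, not the exact range. The construction does not cover planar domains or touching surfaces, although Theorem 1 applies there too. Characterizing the kernels in those settings is a natural next step.

## Overview of the Appendix

- Appendix A.1 turns networks into two-phase media and proves Proposition 1.
- Appendix A.2 proves the complex-time inequality and near log-convexity.
- Appendix A.3 characterizes the closure of the range.
- Appendix A.4 determines the number of fixed rates.

## A Proofs and Derivations

Constants $c,C$ may change from line to line. They depend only on $d$, $T$, the two surfaces and, in Appendix A.4, the time window. Unmarked norms are $L^2$ norms.

### A.1 Synthesis by two-phase media

Divide $\Omega$ into $M^d$ cubes of side $1/M$, called *voxels*. A *cell* is a union of voxels that is connected through common faces. We first show that a network of cells can be realized with conductivities polynomial in $M$.

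**Lemma 1** (From networks to media). *There are $q$ and $M_0$, depending only on $d$ and $T$, such that the following holds for $M\ge M_0$. Partition the voxels into cells $V_a$. Consider a network with masses $m_a=|V_a|$ and conductances $c_{ab}\in[0,M]$ that vanish unless $V_a$ and $V_b$ share a face.*

*Then there are a two-phase medium $\kappa\in\mathcal A_{M^q}$ and, for each $x\in\overline\Omega$, probability weights $\chi_a(x)$ supported on the cells within distance $M^{-1/2}$ of $x$, such that*
$$\Big|G_\kappa(x,y,\tau)-\sum_{a,b}\chi_a(x)\chi_b(y)g(a,b,\tau)\Big|\le\frac1M\qquad(0<\tau\le T)$$
*whenever no cell is within distance $M^{-1/2}$ of both $x$ and $y$.*

*Proof.* Let $A=M^{q_1}$, where $q_1$ is a large constant fixed at the end. We write $P$ for any factor $M^C$ with $C$ depending only on $d$ and $T$, and not on $q_1$. We write $\eta$ for any quantity $PA^{-1/2}$.

*The medium.* Assign a number $c_e$ to each interior voxel face $e$. If $e$ lies inside a cell, set $c_e=A$. If it is one of the $n_{ab}$ faces between $V_a$ and $V_b$, set $c_e=(c_{ab}+A^{-1})/n_{ab}$. Put
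$$w_e=\frac{A^{-6}|e|}{2c_e}.$$
The largest and smallest of these widths satisfy $w_+\le PA^{-5}$ and $w_+/w_-\le PA^2$.

The *core* $Q^\circ$ of a voxel $Q$ is the box obtained by moving each interior face $e$ of $Q$ inward by $w_e$. Set $\kappa=A$ on the cores and $\kappa=A^{-6}$ elsewhere. Thus $q=6q_1$.

Shrink each interior face $e$ by $2w_+$ on every side. Let $Z_e$ be the prism over the shrunken face that extends a distance $w_e$ in both normal directions. These prisms are disjoint, and each joins two cores.

*Comparison of energies.* For real $u\in H^1(\Omega)$, let $u_Q$ be its mean on $Q^\circ$. Apply the Poincaré inequality on $Q^\circ$. Then restore the removed layers one at a time, comparing each with its mirror image inside the current box. This gives
$$\int_Q|u-u_Q|^2\le CM^{-2}\int_{Q^\circ}|\nabla u|^2+Cw_+^2\int_Q|\nabla u|^2.$$
Since $w_+^2A^6\le PA^{-4}$, we obtain for large $q_1$
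$$\sum_Q\int_Q|u-u_Q|^2\le\frac{C}{AM^2}\,\mathcal E(u). \tag{4}$$

Let $\Delta_e$ be the difference between the means of $u$ on the two ends of $Z_e$. The Cauchy–Schwarz inequality along the normal direction gives
$$(1-4Mw_+)^{d-1}\sum_ec_e\Delta_e^2\le\mathcal E(u). \tag{5}$$
By the trace inequality on a core, each end mean is within $\eta\,\mathcal E(u)^{1/2}$ of the corresponding $u_Q$. For faces inside a cell, (5) gives $|\Delta_e|\le\eta\,\mathcal E(u)^{1/2}$. Any two voxels of a cell are joined by a path of at most $M^d$ voxels. Hence all the $u_Q$ in one cell agree within $\eta\,\mathcal E(u)^{1/2}$. By (4), they also agree with the cell average to this accuracy.

Let $\Pi$ denote averaging over cells, and identify network vectors with cellwise constant functions. The preceding estimates, with the triangle inequality in (5), yield
$$\|u-\Pi u\|\le\eta\,\mathcal E(u)^{1/2},\qquad \mathsf E(\Pi u)\le(1+\eta)\mathcal E(u). \tag{6}$$

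Conversely, given a network vector $z$, let $Jz$ equal $z$ on the cores and be linear across each $Z_e$. On a prism together with its two cores, $Jz$ is a continuous function of one coordinate. All other pairs of these pieces are at least $w_-$ apart. Thus $Jz$ has Lipschitz constant at most $2\|z\|_\infty/w_-$. Extend it to $\Omega$ with the same Lipschitz constant and maximum norm.

The set outside the cores and prisms lies within $Cw_+$ of the codimension-two skeleton of the grid. It has volume at most $Pw_+^2$, and so contributes energy at most
$$PA^{-6}(w_+/w_-)^2\|z\|_\infty^2\le PA^{-2}\|z\|_\infty^2.$$
The complement of the cores has volume at most $Pw_+$, and $\|z\|_\infty\le M^{d/2}\|z\|$. Therefore
$$\|Jz-z\|\le\eta\|z\|,\qquad \mathcal E(Jz)\le\mathsf E(z)+\eta\|z\|^2. \tag{7}$$

*Comparison of semigroups.* For real $f$ with $\|f\|=1$,
$$\langle f,(1+L)^{-1}f\rangle=\max_u\big(2\langle f,u\rangle-\|u\|^2-\mathcal E(u)\big),$$
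and the maximizer satisfies $\|u\|^2+\mathcal E(u)\le1$. The analogous statements hold for $(1+\mathsf L)^{-1}\Pi$. Transfer each maximizer to the other problem with $\Pi$ or $J$. By (6) and (7),
$$\|(1+L)^{-1}-(1+\mathsf L)^{-1}\Pi\|\le\eta.$$

Let $\varphi_t(r)=e^{t-t/r}$ for $r>0$ and $\varphi_t(r)=0$ otherwise, multiplied by a fixed smooth cutoff equal to one on $[0,1]$. For $0<t\le T$, its $C^3$ norm is at most $Ct^{-3}$, so $\int|\xi\widehat\varphi_t(\xi)|\,d\xi\le Ct^{-3}$. Bounded self-adjoint operators satisfy $\|e^{i\xi B}-e^{i\xi B'}\|\le|\xi|\,\|B-B'\|$. Fourier inversion therefore gives
$$\|e^{-tL}-e^{-t\mathsf L}\Pi\|\le\eta\,t^{-3}. \tag{8}$$

*Pointwise estimates.* Put $\sigma=A^{-1}M^{-3/2}$ and $\rho_x=G_\kappa(x,\cdot,\sigma)$. For fixed $q_1$ and large $M$, (2) gives
$$G_\kappa(x,y,t)\le e^{-c\sqrt M}\qquad\text{if }|x-y|\ge M^{-1/2}\text{ and }t\le2\sigma. \tag{9}$$

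Let $H(t)=\|G_\kappa(x,\cdot,t)\|^2$. The voxelwise average of a probability density has squared norm at most $M^d$. Since $H'=-2\mathcal E(G_\kappa(x,\cdot,t))$, estimate (4) implies
$$H'\le-cAM^2(H-M^d).$$
Hence $H(\sigma/2)\le M^d+H(\sigma/4)e^{-c\sqrt M}$. By (2), $H(\sigma/4)$ is bounded by a power of $M$. The semigroup property and Cauchy–Schwarz now give $\rho_x\le2M^d$ for large $M$.

Let $X$ and $Y$ be the unions of the cells within distance $M^{-1/2}$ of $x$ and of $y$. By hypothesis they have no cell in common. Define
$$\chi_a(x)=\frac{\int_{V_a}\rho_x}{\int_X\rho_x}\quad\text{for }V_a\subset X,$$
and set the other weights to zero. For $\tau=2\sigma+t$ with $t\ge0$,
$$G_\kappa(x,y,\tau)=\langle\rho_x,e^{-tL}\rho_y\rangle.$$

Suppose first that $t\ge A^{-1/8}$. By (8), this differs by at most $PA^{-1/8}$ from
$$\sum_{a,b}\Big(\int_{V_a}\rho_x\Big)\Big(\int_{V_b}\rho_y\Big)g(a,b,t).$$
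We have $g+|\partial_tg|\le P$. By (9), replacing the integrals by the weights $\chi$, and $t$ by $\tau$, costs at most $P(e^{-c\sqrt M}+\sigma)$.

Suppose next that $0\le t<A^{-1/8}$. The spectral theorem gives $\|e^{-tL}u-u\|^2\le t\,\mathcal E(u)$. Applying this to $J\mathbf 1_Y$ and using (7), we find
$$\langle\mathbf 1_X,e^{-tL}\mathbf 1_Y\rangle\le\|e^{-tL}\mathbf 1_Y-\mathbf 1_Y\|\le PA^{-1/16}.$$
Since $\rho_x\le2M^d\mathbf 1_X+e^{-c\sqrt M}$, and likewise for $y$, positivity gives
$$G_\kappa(x,y,\tau)\le P\big(A^{-1/16}+e^{-c\sqrt M}\big).$$
For $\tau<2\sigma$, the same bound follows from (9). In both of these ranges the network sum obeys the same bound, because $g(a,b,\tau)\le P\tau$ for $a\ne b$.

The error is thus at most $P(A^{-1/16}+e^{-c\sqrt M})$ in all cases. Choose $q_1$ large and then $M_0$ large. ∎

Divide $[0,1]^{d-1}$ into cubes of side $2^{-N}$, called *blocks*. We index them by $i$ on the observation surface and by $j$ on the source surface. Write $x'$ for the first $d-1$ coordinates of $x$.

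**Proposition 1** (Synthesis). *Assume $d\ge3$ and (1). There are $C$ and $N_0$ such that the following holds for $N\ge N_0$. Given numbers $F_{ijk}\in[0,4^N]$, put*
$$F_{ij}(\tau)=\sum_{k=1}^NF_{ijk}\,s^k(1-s)^{N-k},\qquad s=1-e^{-\tau}.$$
*There are a two-phase medium $\kappa\in\mathcal A_{e^{CN}}$ and probability weights $\chi_i(x)$ and $\chi_j(y)$, supported on blocks within distance $2^{-N}$ of $x'$ and $y'$ respectively, such that*
$$\Big|K_\kappa(x,y,\tau)-\sum_{i,j}\chi_i(x)\chi_j(y)F_{ij}(\tau)\Big|\le e^{-N}\qquad\text{on }\mathcal D.$$

*Proof.* At a cost of $Ne^{-3N}$, we may assume that every $F_{ijk}\ge e^{-3N}$. The network below has $n\le e^{CN}$ nodes. We use parameters
$$p=e^{-C_1N},\qquad \delta=e^{-C_2N},\qquad e^{C_3N}\le M\le2e^{C_3N},$$
where $M$ is a multiple of $n2^N$. The constants $C_1,C_2,C_3$ are chosen large in this order. The number $n$ does not depend on them.

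*The inner network.* Take a ground node and two isolated nodes $r_S,r_O$, each of mass $p$. For every $(i,j,k)$, add a chain with nodes $0,\dots,k$ and masses
$$m_l=\frac{p^2}{F_{ijk}}\,2^{-k}\binom kl\le p.$$
Join $l$ to $l+1$ with conductance $m_l(k-l)/2$. Join $l$ to the ground with conductance $(N-k)m_l$. Let $g_0$ be the kernel of this network.

Suppose that the ground is held at temperature zero. The chains then decouple, and each is an Ehrenfest chain killed at rate $N-k$. Its kernel between nodes $0$ and $k$ is
$$\frac{(s/2)^k(1-s)^{N-k}}{m_k}=p^{-2}F_{ijk}\,s^k(1-s)^{N-k}.$$
By (3), the actual ground temperature lies in $[0,1/p]$. The maximum principle shows that, between chain nodes, $g_0$ differs from the decoupled kernel by at most $1/p$.

For each source block $j$, define a probability vector $\pi_j$. It puts weight $p$ on node $0$ of every chain $(\cdot,j,\cdot)$ and the remaining weight on $r_S$. Similarly, $\pi_i$ puts weight $p$ on the last node of every chain $(i,\cdot,\cdot)$ and the remaining weight on $r_O$. The isolated nodes contribute nothing, so
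$$\Big|\sum_{a,b}\pi_i(a)\pi_j(b)g_0(a,b,\tau)-F_{ij}(\tau)\Big|\le n^2p. \tag{10}$$

*The contacts.* Add one node, called a *pad*, for each block on each surface. Join pad $i$ to each inner node $a$ with conductance $\delta\pi_i(a)$, and likewise for pad $j$.

*Placement in the cube.* Index the voxels by $\iota\in\{1,\dots,M\}^d$. Let $\Delta=\min h_S-\max h_O$, and let $\iota_d=l_0$ be a layer in the middle of the gap.

Split $\{1,\dots,M\}$ into $n2^N$ equal intervals. Give the nodes distinct intervals $I_a$ and distinct indices $\beta_a\in\{1,\dots,M\}$, and put $\alpha_a=\min I_a$. For a source pad, choose $I_a$ within the first-coordinate range of its block. For an observation pad, choose $\beta_a$ within the second-coordinate range of its block. Each such range contains $n$ intervals, so these choices are possible.

Start the cell of node $a$ with the voxels
$$\{\iota_1=\alpha_a,\ \iota_d=l_0+1\}\cup\{\iota_2=\beta_a,\ \iota_d=l_0\}.$$
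This is the classical arrangement of crossed bars, and it uses $d\ge3$. These sets are disjoint and connected, each has volume $2M^{-2}$, and any two share a face. Enlarge them as follows.

- To a source pad, add all voxels over its block within vertical distance $CM^{-1/2}$ of $\Sigma_S$. They form a connected sheet because $h_S$ is Lipschitz. Join the sheet to the upper bar by a vertical column in the block with $\iota_1=\alpha_a$.
- To an observation pad, add the corresponding sheet around $\Sigma_O$. Join it to the lower bar by a column in the block with $\iota_2=\beta_a$.
- To an inner node, add voxels from $\{\iota_1\in I_a,\ l_0+2\le\iota_d\le l_0+\Delta M/4\}$ one at a time, keeping the cell connected. Stop when its volume is within $M^{-d}$ of the prescribed mass. The box is large enough for large $C_1$, and the initial bars are small enough for large $C_3$.

These cells are disjoint. Make each unused voxel an isolated node. With a suitable sheet thickness, every voxel within distance $M^{-1/2}$ of either surface belongs to the pad of its block on that surface. Each pad has mass at most $CM^{-1/2}$. Let $g$ be the kernel of the complete network, with the actual volumes as masses.

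*The kernel between pads.* In this step, constants may depend on $C_1$ but not on $C_2$ or $C_3$. For an inner node $b$, (3) bounds $g(\cdot,b,\tau)$ by $e^{CN}$ at all nodes. Its restriction to the inner nodes therefore solves the equation for $g_0(\cdot,b,\tau)$, up to errors of size $e^{CN}(\delta+M^{-d})$ in the forcing and the initial value. Contraction in the maximum norm gives
$$|g(a,b,\tau)-g_0(a,b,\tau)|\le e^{CN}(\delta+M^{-d}) \tag{11}$$
for inner nodes $a,b$ and $\tau\le T$.

Put $\omega_i=\delta/m_i$ and $E_i(t)=\omega_ie^{-\omega_it}$, and similarly for $j$. For $b\ne i$, the equation at pad $i$ gives
$$g(i,b,\cdot)=E_i*\sum_a\pi_i(a)g(a,b,\cdot),$$
where $*$ is convolution on the positive half-line. Using symmetry and the equation at pad $j$, we obtain the exact identity
$$g(i,j,\cdot)=E_i*E_j*\sum_{a,b}\pi_i(a)\pi_j(b)g(a,b,\cdot).$$

The function $F_{ij}$ vanishes at zero and is $e^{CN}$-Lipschitz. The two convolutions change it by at most $e^{CN}(\omega_i^{-1}+\omega_j^{-1})$. Together with (10) and (11), this gives
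$$|g(i,j,\tau)-F_{ij}(\tau)|\le n^2p+e^{CN}\big(\delta+M^{-d}+\delta^{-1}M^{-1/2}\big).$$
Successive choices of $C_1,C_2,C_3$ make the right side at most $e^{-2N}$. Lemma 1 now supplies the medium and the weights, with a further error $1/M$. Since $M^q=e^{O(N)}$, the proof is complete. ∎

### A.2 The complex-time inequality

We consider two kinds of generators.

1. $L$ is the Neumann operator of a bounded, measurable, symmetric and uniformly elliptic conductivity on a bounded Lipschitz domain of any dimension.
2. $L$ acts on $\ell^2$ of a finite set and has form
$$\mathcal E(u,v)=\sum_{\{a,b\}}c_{ab}(u_a-u_b)\overline{(v_a-v_b)}+\sum_ak_au_a\overline{v_a},\qquad c_{ab},k_a\ge0.$$

The second class contains $L=I-S$ for every symmetric substochastic matrix $S$. In that case, integrals below denote sums.

**Theorem 1** (Complex-time inequality). *Let $L$ be of either kind, let $u_0,v_0\ge0$ be square integrable, and put $f(z)=\int v_0\,e^{-zL}u_0$. For $\tau>0$ and $|\vartheta|<\pi/2$,*
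$$|f(\tau e^{i\vartheta})|\le f(\tau)^{\cos\vartheta}\,\big(\|u_0\|\,\|v_0\|\big)^{1-\cos\vartheta}. \tag{12}$$

*Proof.* Both sides are continuous in $u_0,v_0\in L^2$. We may therefore replace $u_0$ by $e^{-\epsilon L}u_0+\epsilon$, and likewise $v_0$, and let $\epsilon\downarrow0$ at the end.

For $0\le t\le\tau$, define
$$U=e^{-te^{i\vartheta}L}u_0,\qquad u=e^{-tL}u_0,\qquad v=e^{-(\tau-t)L}v_0.$$
The functions $u$ and $v$ are bounded away from zero. In the first case, all three paths are continuously differentiable in $H^1\cap L^\infty$, because $e^{-\epsilon L/2}$ maps $L^2$ boundedly into that space. This justifies the calculations below.

Put
$$\gamma=\cos\vartheta,\qquad W=(v/u)^\gamma,\qquad \Phi=|U|^2W.$$
Then
$$\frac d{dt}\int\Phi=-2\operatorname{Re}\big(e^{i\vartheta}\mathcal E(U,UW)\big)+\gamma\,\mathcal E(u,\Phi/u)+\gamma\,\mathcal E(v,\Phi/v). \tag{13}$$

We claim that this is nonpositive. Let a prime denote a directional derivative in space, and set
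$$m=\tfrac12\Big(\frac{v'}v+\frac{u'}u\Big),\qquad n=\tfrac12\Big(\frac{v'}v-\frac{u'}u\Big).$$
The key identity is
$$-2\operatorname{Re}\big(e^{i\vartheta}U'(\overline UW)'\big)+\gamma u'(\Phi/u)'+\gamma v'(\Phi/v)'=-2\gamma W\,\big|U'-(m-e^{-i\vartheta}n)U\big|^2. \tag{14}$$

To verify it for $U\ne0$, write $U'/U=a+ib$. Then $W'/W=2\gamma n$ and $\Phi'/\Phi=2a+2\gamma n$. The first term on the left equals
$$-2\gamma\Phi\,\big[a^2+b^2+2n(a\cos\vartheta-b\sin\vartheta)\big].$$
The other two terms add up to
$$-2\gamma\Phi\,\big[m^2+n^2-2am-2mn\cos\vartheta\big].$$
The sum of the two brackets is $(a-m+n\cos\vartheta)^2+(b-n\sin\vartheta)^2$, which gives (14). The identity is algebraic in $U$, $U'$ and their conjugates, so it extends to $U=0$.

In the first case, apply (14) to each component of $\kappa^{1/2}\nabla$, sum, and integrate. This shows that (13) is nonpositive.

In the second case, interpolate $U,u,v$ linearly along each edge, viewed as the interval $[0,1]$, and define $W$ and $\Phi$ from the interpolants. The derivatives $U',u',v'$ are constant. The integral of the left side of (14), multiplied by $c_{ab}$, is therefore exactly the contribution of that edge to (13). The killing term at $a$ contributes $k_a\Phi_a(-2\gamma+\gamma+\gamma)=0$. So (13) is again nonpositive.

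Comparing $t=\tau$ with $t=0$ and using Hölder's inequality, we get
$$\int|U(\tau)|^2W(\tau)\le\int\big(u_0\,v(0)\big)^\gamma(u_0^2)^{1-\gamma}\le f(\tau)^\gamma\|u_0\|^{2(1-\gamma)}.$$
Similarly,
$$\int\frac{v_0^2}{W(\tau)}=\int\big(v_0\,u(\tau)\big)^\gamma(v_0^2)^{1-\gamma}\le f(\tau)^\gamma\|v_0\|^{2(1-\gamma)}.$$
Since $f(\tau e^{i\vartheta})=\int v_0U(\tau)$, the Cauchy–Schwarz inequality gives (12). ∎

**Corollary 1** (Near log-convexity). *In Theorem 1, suppose that $\|u_0\|\|v_0\|\le1$ and $f\not\equiv0$. Then $0<f\le1$ on $(0,\infty)$. With $\psi=\log f$, the function $r\mapsto\sqrt r\,\psi(\sqrt r)$ is convex, and*
$$\tau^2\psi''(\tau)\ge\psi(\tau)-\tau\psi'(\tau)\ge2\psi(\tau). \tag{15}$$

*Proof.* Positivity and contractivity give $0\le f\le1$. If $f(\tau)=0$, then (12) makes the analytic function $f$ vanish on an arc, and hence everywhere. Thus $f>0$.

The function $h(\rho,\vartheta)=\log|f(e^{\rho+i\vartheta})|$ is harmonic near $\vartheta=0$. By (12), $h(\rho,\vartheta)\le h(\rho,0)\cos\vartheta$, with equality at $\vartheta=0$. Hence $h_{\rho\rho}=-h_{\vartheta\vartheta}\ge h$ on that line. This is the first inequality in (15).

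For $\Psi(r)=\sqrt r\,\psi(\sqrt r)$ and $r=\tau^2$,
$$\Psi'(r)=\frac{\psi+\tau\psi'}{2\tau},\qquad \Psi''(r)=\frac{\tau^2\psi''+\tau\psi'-\psi}{4\tau^3}\ge0.$$
A convex function that is nonpositive on $(0,\infty)$ is nonincreasing. Therefore $\psi+\tau\psi'\le0$, which is the second inequality. ∎

To apply these results to kernels, fix $t_0>0$, $\Lambda\ge2$ and $\kappa\in\mathcal A_\Lambda$. By (2), $G_\kappa(x,x,t_0)\le D:=C\Lambda^{d/2}$, where $C\ge1$ depends on $d$ and $t_0$. Take
$$u_0=D^{-1/2}G_\kappa(\cdot,y,t_0/2),\qquad v_0=D^{-1/2}G_\kappa(x,\cdot,t_0/2).$$
Both have norm at most one, and
$$f(z)=G_\kappa(x,y,t_0+z)/D. \tag{16}$$

### A.3 The closure of the range

Let $\mathcal P$ be the set of continuous functions $F\ge0$ on $\mathcal D$ with $F(\cdot,\cdot,0)=0$. Let $\mathcal P_1$ be the set of its $1$-Lipschitz members.

**Theorem 2** (Range of the restricted kernel). *Assume $d\ge3$ and (1). The closure in $C(\mathcal D)$ of the kernels $K_\kappa$ of all media is $\mathcal P$. Moreover, there are $c,C,\Lambda_0>0$ such that, for $\Lambda\ge\Lambda_0$,*
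$$\frac c{\sqrt{\log\Lambda}}\le\sup_{F\in\mathcal P_1}\ \inf_{\kappa\in\mathcal A_\Lambda}\|K_\kappa-F\|_{C(\mathcal D)}\le\frac C{\sqrt{\log\Lambda}}.$$
*Both statements also hold when only two-phase media are allowed.*

*Proof.* Every $K_\kappa$ belongs to the closed set $\mathcal P$.

Conversely, let $F\in\mathcal P$. Extend it constantly in time beyond $T$, and regard it as a continuous function $\widetilde F(x,y,s)$ of $s=1-e^{-\tau}\in[0,1]$. Let $x_i\in\Sigma_O$ and $y_j\in\Sigma_S$ lie over the block centers. For large $N$, Proposition 1 applies with
$$F_{ijk}=\binom Nk\widetilde F(x_i,y_j,k/N).$$
Since $\widetilde F$ vanishes at $s=0$, we have
$$F_{ij}(\tau)=\mathbb E\,\widetilde F(x_i,y_j,B/N),\qquad B\sim\operatorname{Binomial}(N,s).$$
Now $\mathbb E|B/N-s|\le1/(2\sqrt N)$, and the spatial weights involve only points within $C2^{-N}$ of $x$ and $y$. By uniform continuity, the resulting kernels converge uniformly to $F$.

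If $F\in\mathcal P_1$, then $F\le T$ and $\widetilde F$ is $e^T$-Lipschitz in $s$. The error is then at most $CN^{-1/2}$. Taking $N=\lfloor c\log\Lambda\rfloor$ proves the upper bound.

For the lower bound, let $0<\delta\le T/8$ and consider the pulse
$$F(x,y,\tau)=(\delta-|\tau-T/2|)_+,$$
which belongs to $\mathcal P_1$. Suppose that some $\kappa\in\mathcal A_\Lambda$ approximates it within $\delta/4$. Fix $x,y$ and write $k(\tau)=K_\kappa(x,y,\tau)$.

On $[T/2-\delta,T/2+\delta]$, the function $k$ has an interior maximum at some $\tau_*$, with $k(\tau_*)\ge3\delta/4$. Let $\tau^*$ be the first later time at which $k=\delta/4$. Then $\tau^*\le T/2+\delta$. Apply (15) to (16) with $t_0=T/4$. On $[\tau_*,\tau^*]$ this gives
$$(\log k)''\ge-C\log(4D/\delta).$$
Since $k'(\tau_*)=0$ and $\tau^*-\tau_*\le2\delta$, Taylor's formula yields
$$\log3\le C\delta^2\log(4D/\delta).$$
This is false for $\delta=c(\log\Lambda)^{-1/2}$ with $c$ small and $\Lambda$ large. ∎

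### A.4 The number of fixed rates

Fix $I=[\tau_1,\tau_2]$ with $0<\tau_1<\tau_2<T$, and define
$$\Gamma_\kappa(x,y)=1+\max_{\tau_1/2\le\tau\le T}G_\kappa(x,y,\tau).$$
Let $R(\varepsilon,\Lambda)$ be the least dimension of a real linear space $V\subset C(I)$ such that
$$\operatorname{dist}_{C(I)}\big(G_\kappa(x,y,\cdot),V\big)\le\varepsilon\,\Gamma_\kappa(x,y) \tag{17}$$
for all $\kappa\in\mathcal A_\Lambda$, $x\in\Sigma_O$ and $y\in\Sigma_S$. A complex exponential contributes at most two real dimensions.

**Theorem 3** (Optimal number of fixed rates). *Assume $d\ge3$ and (1). There are $c,C,\varepsilon_0>0$ such that, whenever $\Lambda^{-1}\le\varepsilon\le\varepsilon_0$,*
$$c\sqrt{\log\Lambda\,\log(1/\varepsilon)}\le R(\varepsilon,\Lambda)\le C\sqrt{\log\Lambda\,\log(1/\varepsilon)}.$$
*The upper bound is attained by a space $\operatorname{span}\{e^{-r\tau}:r=0,\dots,R-1\}$, which satisfies (17) for all $x,y\in\overline\Omega$. The lower bound already holds for two-phase media and a single pair in $\Sigma_O\times\Sigma_S$.*

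*Proof of the upper bound.* Take $t_0=\tau_1/2$ in (16). For small $\delta$, a complex number $z$ within distance $\delta$ of $I$ has the form $t_0+re^{i\vartheta}$ with $t_0+r\le T$ and $|\vartheta|\le C\delta$. Theorem 1 gives
$$|G_\kappa(x,y,z)|\le\Gamma_\kappa D^{1-\cos\vartheta}\le\Gamma_\kappa\,e^{C\delta^2\log\Lambda}.$$

Parametrize $I$ by $e^{-\tau}=a+b\cos\xi$, where $a>b>0$, and put $h(\xi)=G_\kappa(x,y,\tau(\xi))$. There is a fixed $\delta_0>0$ such that, for $\delta\le\delta_0$, this even periodic function is analytic on $|\operatorname{Im}\xi|\le\delta$ and obeys a bound of the same form there.

We use Favard's inequality (DeVore and Lorentz, 1993, Chapter 7). It states that a real $2\pi$-periodic function $h\in C^m$ is within $\frac\pi2R^{-m}\|h^{(m)}\|_\infty$ of a trigonometric polynomial of degree less than $R$. By Cauchy's estimate, this error is at most
$$\frac\pi2\Big(\frac m{R\delta}\Big)^m\,\Gamma_\kappa\,e^{C\delta^2\log\Lambda}.$$
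The even part of the approximant is at least as accurate, and it is a polynomial in $e^{-\tau}$ of degree less than $R$. Choose
$$\delta=\delta_0\sqrt{\frac{\log(1/\varepsilon)}{\log\Lambda}},\qquad m=\lceil C'\log(1/\varepsilon)\rceil,\qquad R=\lceil em/\delta\rceil.$$
For large $C'$, the error is at most $\varepsilon\Gamma_\kappa$, and $R$ has the stated order.

*Proof of the lower bound.* Let $N=\lfloor c\log\Lambda\rfloor$, with $c$ so small that the media of Proposition 1 belong to $\mathcal A_\Lambda$. Put
$$\ell=\min\{\log(1/\varepsilon),N\},\qquad H=\big\lceil2\sqrt{N/\ell}\,\big\rceil.$$
Then $\ell\ge c\log(1/\varepsilon)$, and $\ell$ is as large as we wish once $\varepsilon_0$ is small.

Choose an even number $n\ge c\sqrt{N\ell}$ of integers $k_j=k_1+(j-1)H$ such that every $s_j=k_j/N$ lies in the image of $I$ under $\tau\mapsto1-e^{-\tau}$. Define
$$\phi_j(s)=\Big(\frac s{s_j}\Big)^{k_j}\Big(\frac{1-s}{1-s_j}\Big)^{N-k_j}.$$
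The coefficient of $s^{k_j}(1-s)^{N-k_j}$ in this formula is at most $2^N$. Pinsker's inequality gives $\phi_j(s)\le e^{-2N(s-s_j)^2}$. Comparison with an integral then yields
$$\sum_j\phi_j(s)\le S:=1+\sqrt\ell\qquad(0\le s\le1).$$

Let $B$ be the matrix with entries $B_{ij}=\phi_j(s_i)$, and put $y_i=s_i/(1-s_i)$. Since $B_{jj}=1$, the Vandermonde formula gives
$$\det B=\prod_{i<j}\big(1-(y_i/y_j)^H\big).$$
The derivative of $\log(s/(1-s))$ is at least $4$. Hence $(y_i/y_j)^H\le e^{-4(j-i)H^2/N}\le e^{-16(j-i)/\ell}$. Using $-\sum_{m\ge1}\log(1-e^{-mx})\le\pi^2/(6x)$, we obtain
$$\det B\ge e^{-n\ell/8}. \tag{18}$$

Suppose that a space $V$ of dimension at most $n/2$ satisfies (17) for all two-phase media in $\mathcal A_\Lambda$ at one pair $(x,y)$. Sample its functions at the times corresponding to the $s_i$, and enlarge the result to a subspace $V'\subset\mathbb R^n$ of dimension exactly $n/2$.

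For $\zeta\in\{0,1\}^n$, apply Proposition 1 with the profile $\sum_j\zeta_j\phi_j$ on every pair of blocks. The resulting medium has $\Gamma_\kappa(x,y)\le S+2$. Thus $B\zeta$ is within
$$\varepsilon(S+2)+e^{-N}\le4Se^{-\ell}$$
of $V'$ in the maximum norm. By taking differences, the distance is at most $8Se^{-\ell}$ for every $\zeta\in\{-1,1\}^n$.

Let $\Pi^\perp$ be the orthogonal projection onto the complement of $V'$. Averaging over all signs gives
$$\|\Pi^\perp B\|_F^2\le64nS^2e^{-2\ell}.$$
The entries of $B$ lie in $[0,1]$ and its row sums are at most $S$, so $\|B\|_F^2\le nS$.

Express the columns of $B$ in an orthonormal basis adapted to $V'$. Apply Hadamard's inequality to the rows, and the arithmetic–geometric mean inequality to each of the two groups of $n/2$ rows. This gives
$$(\det B)^2\le(2S)^{n/2}\big(128S^2e^{-2\ell}\big)^{n/2}=\big(16S^{3/2}e^{-\ell}\big)^n.$$
For large $\ell$ this contradicts (18). Therefore $\dim V>n/2\ge c\sqrt{\log\Lambda\,\log(1/\varepsilon)}$. ∎
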